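\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thy}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rema}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\Large\bf The worst-case number of subgradient reflections\\
for restoring feasibility in one-projection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
{\bf Abstract.}\quad In this paper, we determine the worst-case cost of the
reflection procedure that replaces the second projection in the inertial Tseng
method of Fang, Zhang and Chen. For a convex inequality in $\R^n$, $n\ge3$, with
Slater condition number $\kappa\ge2$, the largest possible number of reflections
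lies between $(c_1\kappa)^{(n+3)/2}$ and $(c_2\kappa)^{(n+3)/2}$, where
$c_1,c_2>0$ are absolute constants. For $n\ge4$ the lower bound holds for
continuously differentiable constraints. Moreover, examples show that the
exponent is different in the plane and that the procedure need not stop in a
Hilbert space.
\end{minipage}
\end{center}

\section{Introduction}

In this paper, we consider a set $C=\{y\in\R^n: g(y)\le0\}$, where
$g:\R^n\to\R$ is convex and negative somewhere, and the iteration
\begin{equation}\label{iter}
y_{k+1}=y_k-\lambda_kw_k,\qquad w_k\in\partial g(y_k),\qquad
\lambda_k=\frac{2g(y_k)}{\|w_k\|^2},
\end{equation}
which is continued as long as $g(y_k)>0$. Each step reflects $y_k$ in the
hyperplane on which the linearization of $g$ vanishes. We say that $(g,y_0)$ has
\emph{condition number at most $\kappa$} if there are $z\in\R^n$ and $L>0$ with
\begin{equation}\label{cond}
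g(z)<0,\qquad L\|y_0-z\|\le\kappa|g(z)|,
\end{equation}
such that $L$ bounds the norms of the subgradients of $g$ on the closed ball with
center $z$ and radius $\|y_0-z\|$. Let $N_n(\kappa)$ be the supremum of the number
of steps of \eqref{iter}, over all such pairs and all choices of subgradients.

Fang, Zhang and Chen \cite{FZC} call \eqref{iter} Procedure A. They run it in
every iteration of their inertial Tseng method for multi-valued variational
inequalities. Its output lies in $C$ and is no farther than its input from any
point of $C$, so it can take the place of a second projection. They take the
procedure from Konnov \cite{Kon} and cite Kulikov and Fazylov \cite{KF} for its
finiteness, but give no estimate of its length. How many reflections may one have
to pay for the projection that is saved?

Reflection methods have a long history. Motzkin and Schoenberg \cite{MS} proved
that reflecting in the farthest violated half-space reaches a full-dimensional
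polyhedron in finitely many steps. This is \eqref{iter} for a maximum of affine
functions with unit gradients. Goffin \cite{Go80} studied rates and termination
by means of condition numbers of the linear system. Goffin \cite{Go82} and Telgen
\cite{Te} showed that relaxation methods are not polynomial in the length of the
input. Another line of work forces finite termination by lengthening or
prescribing the steps according to a divergent series; see Fukushima \cite{Fu},
De Pierro and Iusem \cite{DI}, Bauschke et al.\ \cite{BWWX}, Kolobov et al.\
\cite{KRZ} and, recently, Bauschke and Tung \cite{BT}. Those steps can increase
the distance to some points of $C$, and their analysis does not apply to
\eqref{iter}. For \eqref{iter}, the usual Fej\'er argument shows that
$O(\kappa^2)$ steps halve the distance to $C$, but it does not limit the number of
halvings. We know of no earlier bound for $N_n(\kappa)$.

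Motivated by this gap, we prove that there are absolute constants $c_1,c_2>0$
such that
\begin{equation}\label{main}
(c_1\kappa)^{(n+3)/2}\le N_n(\kappa)\le(c_2\kappa)^{(n+3)/2}
\qquad\forall\,n\ge3,\ \forall\,\kappa\ge2 ;
\end{equation}
see Theorems \ref{upper} and \ref{lower}. The exponent arises as follows. Each
halving removes a cap of depth at least about $1/\kappa$ from the convex hull of
the subgradients still to be used. If the halvings take about $\kappa^2$ steps
each, the relevant subgradients lie near a subspace of dimension $n-2$. From the
unit ball of that subspace one can remove about $\kappa^{(n-1)/2}$ such caps.

Section \ref{pre} contains two auxiliary lemmas. We prove \eqref{main} in Section
\ref{res}. Section \ref{exs} treats the plane, the method of \cite{MS}, and
Hilbert spaces.

\section{Preliminaries}\label{pre}

We write $P_C$ for the metric projection onto $C$ and $d_C$ for the distance to
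$C$. All constants implied by $O(\cdot)$ are absolute. In particular, they do not
depend on the dimension.

\begin{lem}\label{refl}
Let $\ell=\ip{w,\cdot}-b$ with $w\ne0$, and let $y'=y-\lambda w$ with
$\lambda>0$. For any point $\bar y$, we have $\lambda=2\ell(y)/\|w\|^2$ if and
only if
\[
\|y'-\bar y\|^2=\|y-\bar y\|^2+2\lambda\ell(\bar y).
\]
\end{lem}
\begin{proof}
The left side equals
$\|y-\bar y\|^2+2\lambda\ell(\bar y)+\lambda(\lambda\|w\|^2-2\ell(y))$.
\end{proof}

The next lemma counts the caps that can be removed from a slab. The idea of adding
a ball before counting comes from the work of Dudley \cite{Du} and of Bronshtein
and Ivanov \cite{BI} on polyhedral approximation. We use a flattened ball.

\begin{lem}\label{caps}
Let $m\ge2$, $\varepsilon>0$, $Q\ge1$, and let $v\in\R^m$ be a unit vector.
Suppose that $a_1,\dots,a_M$ and $u_1,\dots,u_M$ lie in the closed unit ball
$\mathbb B$ of $\R^m$ and that
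\[
|\ip{a_i,v}|\le Q\varepsilon\quad\forall\,i,\qquad
\ip{a_i-a_j,u_i}\ge\varepsilon\quad\forall\,i<j .
\]
Then $M\le1+K_0^mQ^{1/2}\varepsilon^{-m/2}$ for an absolute constant $K_0$.
\end{lem}
\begin{proof}
Let $M\ge2$, so that $\varepsilon\le2$. Replacing $(\varepsilon,Q)$ by
$(\varepsilon/2,2Q)$, we may assume $\varepsilon\le1$. We may also assume
$\|u_i\|=1$ for $i<M$. Put $\omega=\min\{1,Q\varepsilon\}\ge\varepsilon$ and
$\mathbb B'=\mathbb B\cap v^\perp$, and let $V$ be the $(m-1)$-dimensional volume
of $\mathbb B'$. The sets $a_i+\mathbb B'+\omega\mathbb B$ all lie in the cylinder
$3\mathbb B'+[-2\omega,2\omega]v$, of volume $4\cdot3^{m-1}\omega V$.

Fix $i<M$. Let $\alpha$ be the norm of the component of $u_i$ in $v^\perp$, put
$\bar\alpha=\max\{\alpha,\varepsilon\}\le1$, and define
\[
F_i'=\{x\in\mathbb B':\ip{x,u_i}\ge\alpha-\varepsilon/3\},\qquad
F_i=\{x\in\omega\mathbb B:\ip{x,u_i}\ge\omega-\varepsilon/3\}.
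\]
The functional $\ip{\cdot,u_i}$ strictly separates $a_i+F_i'+F_i$ from
$a_j+\mathbb B'+\omega\mathbb B$ for every $j>i$. Hence the $M-1$ sets
$a_i+F_i'+F_i$ are pairwise disjoint.

A cap of height $h\le1$ of a unit ball contains an ellipsoid, centered at
mid-height, with semi-axis $h/4$ along the axis of the cap and semi-axes
$\sqrt h/2$ across it. Indeed, $(1-h/4)^2+h/4\le1$. The set $F_i'$ contains a cap
of $\mathbb B'$ of height $\varepsilon/(3\bar\alpha)$. Since $m\ge2$, its
$(m-1)$-dimensional volume is at least
\[
4^{-m}V\big(\varepsilon/(3\bar\alpha)\big)^{m/2}\ge
7^{-m}V\varepsilon^{m/2}/\bar\alpha .
\]
The set $F_i$ contains an ellipsoid with semi-axis $\varepsilon/12$ along $u_i$ and
semi-axes $\sqrt{\varepsilon\omega/12}$ across it. Its width in the direction $v$
is therefore at least
$\max\{\varepsilon,\alpha\sqrt{\varepsilon\omega}\}/6\ge
\bar\alpha\sqrt{\varepsilon\omega}/6$. So $F_i'+F_i$ has volume at least
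$7^{-m}V\varepsilon^{m/2}\sqrt{\varepsilon\omega}/6$. Comparing with the cylinder,
we get $M-1\le8\cdot21^m(\omega/\varepsilon)^{1/2}\varepsilon^{-m/2}$, and
$\omega/\varepsilon\le Q$.
\end{proof}

\section{Main results}\label{res}

We first prove the upper bound in \eqref{main}. Let $(g,y_0)$ have condition
number at most $\kappa\ge2$, and let $y_0,\dots,y_N$ be iterates of \eqref{iter},
all outside $C$. It suffices to bound $N$. Put $\eta=1/\kappa$. After scaling $g$
and the space, and then translating, we may assume
\[
L=1,\qquad\|y_0-z\|=1,\qquad g(z)\le-\eta,\qquad P_C(y_N)=0 .
\]
Then $g(0)=0$. Write the linearization of $g$ at $y_k$ as
$\ell_k=\ip{w_k,\cdot}-b_k$, so that $\ell_k\le g$ and $\ell_k(y_k)=g(y_k)$. By
Lemma \ref{refl}, the distance from $y_k$ to any point of $C$ is nonincreasing.
In particular $\|y_k-z\|\le1$, $\|w_k\|\le1$, and
\begin{equation}\label{energy}
\|y_{k+1}\|^2=\|y_k\|^2-2\lambda_kb_k,\qquad0\le b_k\le\|y_k\|.
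\end{equation}
We divide $\{0,\dots,N-1\}$ into consecutive \emph{blocks}. The block that starts
at $i$ has \emph{scale} $r=\|y_i\|$ and consists of the indices $i\le k<N$ with
$\|y_k\|>r/2$. Each scale is thus at most half of the preceding one.

\begin{lem}\label{block}
We have $\|y_0\|\le2$ and $\lambda_k\ge2g(y_k)\ge\eta\|y_k\|$. Every block $I$ of
scale $r$ satisfies $\sum_{k\in I}\lambda_k\le2\kappa r$ and $|I|\le4\kappa^2$.
\end{lem}
\begin{proof}
Convexity on the segment $[z,y_k]$ gives $d_C(y_k)\le g(y_k)/\eta$, as in Robinson
\cite{Ro}. With $\bar y=P_C(y_k)$ we have
$\|\bar y\|=\|\bar y-P_C(y_N)\|\le\|\bar y-y_N\|\le\|\bar y-y_k\|$. So
$\|y_k\|\le2d_C(y_k)$, and the first assertions follow. By Lemma \ref{refl},
$2\eta\lambda_k\le\|y_k-z\|^2-\|y_{k+1}-z\|^2$. The sum of the right sides over
$I$ is at most $4r$, since the two end points are within $1$ of $z$ and within
$2r$ of each other. Finally, $\lambda_k\ge\eta r/2$ on $I$.
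\end{proof}

We now find two directions in which the subgradients are bounded on one side. Note
that $0<\|z\|\le\|z-y_N\|\le1$. Put $e=-z/\|z\|$ and write
\[
y_k=x_k+t_ke,\qquad w_k=a_k+\beta_ke,\qquad x_k,a_k\in e^\perp .
\]
Call $k$ \emph{late} if $\|y_k\|\le\eta/2$. For late $k$ we have
$\ip{w_k,z}\le g(z)+b_k\le-\eta/2$. Also $t_{k+1}=t_k-\lambda_k\beta_k$, and
$t_N\ge0$ because $P_C(y_N)=0$. Hence
\begin{equation}\label{late}
\beta_k\ge\eta/2,\qquad t_k\ge t_{k+1}\ge0\qquad\text{for all late }k<N .
\end{equation}

All but $O(\log\kappa)$ blocks consist of late indices. The \emph{level} of such a
block $I$ is the largest $\omega\in\{1,\frac12,\frac14,\dots\}$ for which
$\omega\|x_j\|\le g(y_j)$ for all late $j\le\max I$. Lemma \ref{block} gives
$\omega\ge\eta/4$. For each level $\omega<1$ that occurs, take the first block $I$
of that level and a late $j\le\max I$ with $g(y_j)<2\omega\|x_j\|$, and put
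$v_\omega=x_j/\|x_j\|$. If $\|y_k\|\le\eta\|y_j\|/2$, then $b_k\le g(y_j)$, and so
\[
\ip{a_k,x_j}\le\ip{w_k,y_j}\le g(y_j)+b_k\le2g(y_j).
\]
For such $k$ we obtain
\begin{equation}\label{side}
\ip{a_k,v_\omega}\le4\omega .
\end{equation}
For $\omega=1$ let $v_1$ be any unit vector of $e^\perp$; then \eqref{side} always
holds. Call a block \emph{regular} if it is not the last block, its indices are
late, and they all satisfy \eqref{side} for the level of the block. There are
$O(\log\kappa)$ levels, and \eqref{side} can fail only in the first
$O(\log\kappa)$ blocks of each level. So only $O(\log^2\kappa)$ blocks are not
regular.

The following lemma selects one subgradient from each regular block.

\begin{lem}\label{witness}
Let $I$ be a regular block of scale $r$ and level $\omega$, and put
$W=\omega\kappa\ge1/4$. There are $\Lambda\ge1/8$, $k\in I$ and
$\theta\in[2\eta,3]$ with $\|x_k\|\le\theta r$ such that, for $b=b_k/r$ and
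$D=b/\theta$,
\[
|I|\le432\kappa^2\min\{1,\Lambda/W\},\quad\ \beta_k\le108b,\quad\
|\ip{a_k,v_\omega}|\le72DW/\Lambda,\quad\ \Lambda\le6\kappa D .
\]
\end{lem}
\begin{proof}
Dividing $y_k$, $\lambda_k$, $b_k$ and $g(y_k)$ by $r$, we take $r=1$. All sums run
over $I$. Put
\[
\xi_k=(\|x_k\|^2+\eta^2)^{1/2},\qquad\theta_k=\xi_k+\xi_{k+1}\in[2\eta,3],\qquad
\Lambda=\sum\lambda_kb_k/\theta_k .
\]
As $I$ is not the last block, \eqref{energy} gives $\sum\lambda_kb_k\ge3/8$, so
$\Lambda\ge1/8$. It also gives
\[
\xi_{k+1}-\xi_k=\lambda_k\big(\beta_k(t_k+t_{k+1})-2b_k\big)/\theta_k .
\]
Summing and using \eqref{late}, we get
$\sum\lambda_k\beta_kt_k/\theta_k\le1+2\Lambda$. Moreover
$\sum\lambda_k\beta_k\le1$ and $t_k+\theta_k\ge\|y_k\|>1/2$. Therefore
\begin{equation}\label{sum1}
\sum\lambda_k\beta_k/\theta_k\le2(1+2\Lambda)+2\le36\Lambda .
\end{equation}
By the definition of the level and Lemma \ref{block},
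$\omega\theta_k\le2\omega\|x_k\|+2\eta+\lambda_k\le6\lambda_k
\le12\kappa\lambda_k\beta_k$. So \eqref{sum1} yields
$|I|\le432\kappa^2\Lambda/W$. Together with $|I|\le4\kappa^2$, this is the first
inequality.

The sum $\sum\lambda_k\ip{a_k,v_\omega}$ telescopes and is at least $-2$. By
\eqref{side} and $\sum\lambda_k\le2\kappa$, its positive terms add up to at most
$8W$. Thus
\begin{equation}\label{sum2}
\sum\lambda_k|\ip{a_k,v_\omega}|\le16W+2\le24W .
\end{equation}
Now some $k\in I$ satisfies
\[
\frac{3b_k}{\theta_k}\ge\frac{\beta_k}{36\theta_k}
+\frac{\Lambda|\ip{a_k,v_\omega}|}{24W}+\frac{\Lambda}{2\kappa}.
\]
Indeed, with weights $\lambda_k$ the left sides add up to $3\Lambda$, while the
right sides add up to at most $3\Lambda$ by \eqref{sum1}, \eqref{sum2} and Lemma
\ref{block}. This $k$ and $\theta=\theta_k$ give the other three inequalities.
\end{proof}

\begin{thy}\label{upper}
There is an absolute constant $c_2$ such that
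$N_n(\kappa)\le(c_2\kappa)^{(n+3)/2}$ for all $n\ge3$ and $\kappa\ge2$.
\end{thy}
\begin{proof}
Apply Lemma \ref{witness} to each regular block, and round $\Lambda,b,D$ down to
powers of two $\hat\Lambda,\hat b,\hat D$. We call $(W,\hat\Lambda,\hat b,\hat D)$
the \emph{type} of the block. We have
\[
\eta/48\le D\le\kappa,\qquad1/8\le\Lambda\le6\kappa D,\qquad\eta/216\le b\le3D .
\]
So for a given $\hat D$ each of $\hat\Lambda$ and $\hat b$ takes
$O(\log(2+\kappa\hat D))$ values, and there are $O(\log^4\kappa)$ types in all.

Split the blocks of one type into $O(1)$ classes so that, within a class, no two
blocks are adjacent and the selected numbers $\beta_k\in(0,216\hat b]$ differ by at
most $\hat b/4$. Let $k<k'$ be the selected indices of two blocks in one class, and
let $r,\theta$ belong to the earlier block. The later block has scale at most
$r/4$, so $b_{k'}\le\hat br/2\le b_k/2$. The inequality
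$\ell_{k'}(y_k)\le\ell_k(y_k)$ reads $\ip{w_k-w_{k'},y_k}\ge b_k-b_{k'}$. Since
$|(\beta_k-\beta_{k'})t_k|\le\hat br/4\le b_k/4$, it follows that
\[
\Big\langle a_k-a_{k'},\frac{x_k}{\theta r}\Big\rangle\ge\frac{b_k}{4\theta r}
\ge\frac{\hat D}4 .
\]
Hence Lemma \ref{caps} applies to each class in the space $e^\perp$, with $m=n-1$,
$v=v_\omega$, $\varepsilon=\hat D/4$ and $Q=576\max\{1,W/\hat\Lambda\}$. Multiplying
the number of blocks by their length, we find that the blocks of one type contain
\[
O(\kappa^2)\Big(1+(2K_0)^m\min\{1,\hat\Lambda/W\}^{1/2}\hat D^{-m/2}\Big)
\]
indices. The values of $W\ge1/4$ lie in a geometric progression of ratio $2$, so
$\sum_W\min\{1,\hat\Lambda/W\}^{1/2}=O(\log(2+\kappa\hat D))$. Summing over the
types and adding the blocks that are not regular, we obtain
\[
N\le O(\kappa^2\log^4\kappa)+O(1)(2K_0)^m\kappa^{2+m/2}
\sum_{\hat D}(\kappa\hat D)^{-m/2}\log^3(2+\kappa\hat D).
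\]
Since $\kappa\hat D\ge1/96$ and $m\ge2$, we have
$(\kappa\hat D)^{-m/2}\le96^{m/2}(\kappa\hat D)^{-1}$. So the last sum is
$O(96^{m/2})$. As $2+m/2=(n+3)/2\ge3$, the theorem follows.
\end{proof}

\begin{rema}
If $g$ has a Slater point, then one value of $\kappa$ serves for all inputs in a
given bounded set. So along any bounded run of Algorithm 3.1 of \cite{FZC}, the
number of reflections per iteration is uniformly bounded, however closely the
iterates approach the boundary of $C$.
\end{rema}

Next we construct long runs for $n\ge4$, with fresh notation. Write $y=(x,q)$,
where $x\in\R^{n-2}$ and $q=(s,t)\in\R^2$, and put $\xi=\|x\|$. Let $K=10^3$ and
$\mu=10^{-6}$, and let $\eta>0$ be smaller than a suitable absolute constant. The
function $g$ will be the maximum of finitely many convex functions
\[
f_S(y)=\ip{a,x}+\sigma\|x-\ip{x,u}u\|+\ip{p,q}-b,\qquad\|u\|=1 .
\]
We call $S=(u,a,\sigma,p,b)$ a \emph{station}, and say that $y$ \emph{lies at} $S$
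if $x=\xi u\ne0$. At such a point, $(a+\tau,p)\in\partial f_S(y)$ whenever
$\tau\perp u$ and $\|\tau\|\le\sigma$. The corresponding linearization is
$\ip{(a+\tau,p),\cdot}-b$. We shall use $\tau$ to aim at the next station.

Fix orthonormal vectors $o,o'\in\R^{n-2}$. Take a maximal
$\sqrt{6K\eta}$-separated subset of the ball of radius $1/2$ in $o^\perp$, and lift
it to the hemisphere $\{\|u\|=1,\ \ip{u,o}\le0\}$. This gives unit vectors
$u_0,\dots,u_{M-1}$ with $\|u_i-u_j\|^2\ge6K\eta$ for $i\ne j$. A comparison of
volumes shows that $M\ge(24K\eta)^{-(n-3)/2}$. Extend the sequence $u_j$ with period
$M$, and put
\[
J=M\lfloor1/(3K\eta)\rfloor,\qquad
\alpha_j=4-3K\eta\lfloor j/M\rfloor\in[3,4]\quad(0\le j<J).
\]
The stations are as follows.
\[
\begin{array}{l|ccccc}
 & u & a & \sigma & p & b\\ \hline
\text{the hub} & o & o & 2 & \eta(0,\mu) & 0\\
S_\pm & \pm o' & 3(\pm o'-o) & 1/2 & \eta(\pm1,\mu) & 0\\
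\text{the brakes }B_j,\ 0\le j<J & u_j & \alpha_j(u_j-o) & K\eta & \eta(0,\mu)
 & \eta r_j
\end{array}
\]
The run will consist of $J$ rounds, and $r_j$ is defined to be the norm of the
iterate at the start of round $j$. Within a round, the stations $S_\pm$ are used to
spend $\eta^{-2}$ steps at constant norm. Then the brake $B_j$, which appears in no
other round, reduces the norm. We first construct the iterates, and check
afterwards that each station function equals $g$ where it is used.

\begin{lem}\label{move}
Let $S=(u,a,\sigma,p,b)$ and $S'$ be stations, exactly one of which is the hub.
Suppose that $y$ lies at $S$, $b\le3\eta\|y\|$ and $\xi\ge K\eta\|y\|$. If $S$ is a
brake, suppose also that $\xi\ge\|y\|/10$. Then there is $\tau\perp u$ with
$\|\tau\|<\sigma$ such that, for $w=(a+\tau,p)$ and $\lambda=2f_S(y)/\|w\|^2$, the
point $y'=y-\lambda w$ lies at $S'$ and
\[
\xi/8\le\lambda\le3\xi,\qquad|\xi'-\xi|\le21\eta\|y\|,\qquad
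\|y'\|^2=\|y\|^2-2\lambda b .
\]
\end{lem}
\begin{proof}
Let $u'$ be the direction of $S'$. Put $\gamma=-\ip{u,u'}\in[0,1]$ and
$h=\ip{a,u}\in[1,8]$. For $\varrho\in[1/2,2]$ define $\lambda$ and $\tau$ by
\[
\lambda=\xi(1+\varrho\gamma)/h\in[\xi/8,3\xi],\qquad
a+\tau=\xi(u-\varrho u')/\lambda .
\]
Then $\tau\perp u$ and $y-\lambda w=(\varrho\xi u',q-\lambda p)$. By Lemma
\ref{refl} with $\bar y=0$, the equation $\lambda=2f_S(y)/\|w\|^2$ is equivalent to
\[
(\varrho^2-1)\xi^2=2\lambda(\ip{p,q}-b)-\lambda^2\|p\|^2 .
\]
Since $\|p\|\le2\eta$, the right side has absolute value at most
$31\eta\xi\|y\|\le0.031\xi^2$. By continuity there is a solution $\varrho$, and it
satisfies $|\varrho-1|\le21\eta\|y\|/\xi\le0.021$.

If $S$ is the hub, then $\tau=-\varrho(u'+\gamma o)/(1+\varrho\gamma)$, so
$\|\tau\|\le\varrho<2$. Otherwise $a=\alpha(u-o)$ with $\alpha\le4$, and
$\tau=\alpha(1-\varrho)(o+\gamma u)/(1+\varrho\gamma)$. So
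$\|\tau\|\le4|1-\varrho|$. This is less than $1/2$, and for a brake it is at most
$840\eta<K\eta$.
\end{proof}

An \emph{excursion via $S$} consists of two such moves, from the hub to $S$ and
back. Let $\xi$ be the initial value of $\|x\|$, and let $\nu=\eta\lambda$, where
$\lambda$ belongs to the second move. Lemma \ref{move} gives the following facts.
\begin{itemize}
\item[(a)] We have $\eta\xi/9\le\nu\le4\eta\xi$, and $\|x\|$ changes by at most
$42\eta\|y\|$.
\item[(b)] The coordinate $t$ falls by at least $\mu\nu$ and by at most
$\min\{28\mu\nu,7\mu\eta\xi\}$.
\item[(c)] Via $S_\pm$, the coordinate $s$ changes by $\mp\nu$ and $\|y\|$ is
unchanged.
\item[(d)] Via $B_j$, the coordinate $s$ is unchanged and $\|y\|^2$ falls by
$2\nu r_j$.
\end{itemize}
Call a point of norm $r$ \emph{ready} if it lies at the hub, $|s|\le r/10$ and
$r/2\le t\le(1/2+\mu/4)r$.

\begin{lem}\label{round}
From a ready point of norm $r=r_j$, a finite sequence of at least $\eta^{-2}$
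excursions via $S_+$, $S_-$ and $B_j$ leads to a ready point of norm
$r_{j+1}\le(1-\mu/2)r$. The hypotheses of Lemma \ref{move} hold at every move, and
$\xi\ge r/10$ at every visit to $B_j$.
\end{lem}
\begin{proof}
We use four phases. All tests are made at the hub. In the first three phases
$\xi^2+s^2+t^2=r^2$.

\emph{Phase 1. Go via $S_-$ while $\xi\ge2K\eta r$.} By (a) and (c) the phase is
finite. In total $s$ rises by at most $1.1r$, so $t$ falls by at most $31\mu r$. At
the end $|\xi-2K\eta r|\le42\eta r$. Hence $|s|\ge0.8r$, and so $s\ge0.8r$. Thus
$s$ has risen by at least $r/2$, and by (b) we have from now on
\begin{equation}\label{tsmall}
t\le(1/2-\mu/4)r .
\end{equation}

\emph{Phase 2. Make $\lceil\eta^{-2}\rceil$ excursions, via $S_+$ if $\xi<2K\eta r$
and via $S_-$ otherwise.} We claim that at the hub
\[
|\xi-2K\eta r|\le42\eta r,\qquad t\ge0.45r,\qquad s\ge0.8r
\]
throughout. While this holds, an excursion via $S_+$ lowers $s$ and $t$ and so
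raises $\xi$. An excursion via $S_-$ raises $s^2+t^2$ by at least
$2\nu(s-28\mu t)>0$ and so lowers $\xi$. By (a), the first inequality is preserved.
The total fall of $t$ in this phase is at most
$2\eta^{-2}\cdot7\mu\eta\cdot3K\eta r=0.042r$, which preserves the second. The third
follows from $s^2=r^2-t^2-\xi^2$, since the steps are too small to change the sign
of $s$.

\emph{Phase 3. Go via $S_+$ while $s>r/50$.} Here $t$ falls by at most $28\mu r$.
Both $s$ and $t$ stay positive and decrease, so $\xi$ increases. The phase is finite
and ends with $0<s\le r/50$. Up to this point $\xi\ge K\eta r$ and $b=0$ at every
move.

\emph{Phase 4. Go via $B_j$ while $t<\|y\|/2$.} By (d), each excursion lowers $\|y\|$
by at least $\nu$. So $t$ falls by at most $28\mu r$ in total, and
$\|y\|\ge t\ge0.4r$ throughout. In particular $\eta r\le3\eta\|y\|$ and
$s\le\|y\|/20$. Each excursion therefore starts with $\xi\ge0.8\|y\|\ge0.3r$ and
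reaches $B_j$ with $\xi\ge r/10$. So Lemma \ref{move} applies, and the phase is
finite. By \eqref{tsmall} it is not empty, and at its end
$r_{j+1}=\|y\|\le2t\le(1-\mu/2)r$. The last excursion lowers $\|y\|$ by at most
$5\nu\le20\eta r$, so $t\le(1/2+25\eta)r_{j+1}$. Hence the final point is ready.
\end{proof}

Start from the ready point $y_0=(\frac{\sqrt3}2o,0,\frac12)$ and apply Lemma
\ref{round} for $j=0,\dots,J-1$. This defines all the numbers $r_j$, and points
$y_0,\dots,y_N$ with
\begin{equation}\label{length}
N\ge2J\eta^{-2}\ge(24K\eta)^{-(n+3)/2}.
\end{equation}

\begin{lem}\label{active}
If a move starts from $y$ at the station $S$, then $f_S(y)>f_{S'}(y)$ for every
station $S'\ne S$.
\end{lem}
\begin{proof}
Suppose first that $S$ and $S'$ are not both brakes. At $x=\xi u$, the terms of each
station function that involve $x$ are a multiple of $\xi$. We compare the
coefficients.
\begin{itemize}
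\item At the hub, its own coefficient is $1$ and all the others are negative.
\item At $S_\pm$, its own coefficient is $3$. That of the hub is $2$, that of
$S_\mp$ is $-3$, and that of a brake is at most $2+K\eta$.
\item At $B_j$, put $\gamma=-\ip{u_j,o}\in[0,1]$. Its own coefficient is at least
$3+3\gamma$. That of the hub is at most $1$, and those of $S_\pm$ are at most
$2+3\gamma$.
\end{itemize}
In all cases $f_S(y)-f_{S'}(y)\ge\xi/2-2\eta\|y\|-3\eta\|y\|>0$.

Now let $S=B_j$ and $S'=B_i$. Then $r_j/10\le\xi\le r_j$, and
\[
f_S(y)-f_{S'}(y)\ge\xi T+\eta r_i-\eta r_j,\qquad
T=(\alpha_j-\alpha_i)(1+\gamma)+\tfrac12\alpha_i\|u_i-u_j\|^2-K\eta .
\]
Suppose that $i>j-M$. If $u_i\ne u_j$, then $\alpha_j-\alpha_i\ge-3K\eta$ and
$T\ge(-6+9-1)K\eta$. If $u_i=u_j$, then $i\ge j+M$ and
$\alpha_j-\alpha_i\ge3K\eta$. In both cases $T\ge2K\eta$, so $\xi T>\eta r_j$.

Finally, let $i\le j-M$. Since $M\ge(24K\eta)^{-1/2}$ and $\eta$ is small,
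$\eta r_i\ge\eta(1-\mu/2)^{-M}r_j\ge4r_j$. As $T\ge-3$, the difference is again
positive.
\end{proof}

In $\R^3$ there is no room for the stations, but an explicit function does the same
work.

\begin{lem}\label{three}
Let $\mu>0$ be a sufficiently small absolute constant, let $\eta>0$ be sufficiently
small in terms of $\mu$, and put $\varepsilon=\eta/\mu$. For $(x,s,t)\in\R^3$ let
$g=\max\{f_1,f_2,f_3\}$, where
\[
f_1=|x|^{1+\varepsilon}+\eta(t-4s),\qquad f_2=\mu|x|+\eta t,\qquad
f_3=\eta(2x+s+\mu t),
\]
and let $y_0=(0,\frac12,\frac12)$. Then $(g,y_0)$ has condition number at most
$4/(\mu\eta)$, and \eqref{iter} has a run of at least $c(\mu/\eta)^3$ steps, where
$c>0$ is absolute.
\end{lem}
\begin{proof}
For the condition number take $z=(0,0,-1)$ and $L=2$. At each iterate use the
gradient of one maximal $f_i$, taking $(\mu,0,\eta)$ for $f_2$ if $x=0$. Call this a
step of kind $i$. Since $g(0)=0$, all iterates satisfy $\|y\|\le1$. We examine steps
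that start in
\[
\Omega=\{\|y\|\le1,\ \ s\ge2^{-1/(2\varepsilon)},\ \ 1/2\le t/s\le2\}.
\]
On $\Omega$ we have $g\ge f_2>0$. Also $|x|\ge\eta s$ implies
$|x|^\varepsilon\ge1/2$, because $\eta^{\varepsilon}\to1$ as $\eta\to0$. The implied
constants below do not depend on $\mu$ or $\eta$.

At a step of kind 1, the inequality $f_1\ge f_2$ gives
$|x|\ge|x|^{1+\varepsilon}\ge4\eta s$. Hence
$|x|^{1+\varepsilon}/8\le f_1\le|x|^{1+\varepsilon}$. The slope
$a=(1+\varepsilon)|x|^\varepsilon$ is at least $1/2$, and
$\lambda=2f_1/(a^2+17\eta^2)$ satisfies $|x|/5\le\lambda a\le2|x|/(1+\varepsilon)$.
So $|x'|\le(1-\varepsilon)|x|$. Moreover $s$ rises, $t$ falls, and $q=(s,t)$ moves by
at most $17\eta|x|$. Thus a string of such steps in $\Omega$ is finite. It moves $q$
by at most $17\mu|x|$ in total, where $x$ is the initial value.

At a step of kind 2 or 3 we have $|x|^{1+\varepsilon}\le\mu|x|+5\eta s$, so
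$|x|=O(\eta s)$. Then $f_2=\eta(t+O(\mu s))$ and $f_3=\eta s(1+O(\mu))$. Hence kind 2
requires $t/s\ge0.99$, and kind 3 requires $t/s\le1.01$. A \emph{stage} is such a
step together with the maximal string of steps of kind 1 that follows it. The first
step of the run begins a stage. Consider a stage that starts with
\begin{equation}\label{inv}
0.98\le t/s\le1.8,\qquad s\ge2^{1-1/(2\varepsilon)} .
\end{equation}

If its first step has kind 2, that step fixes $s$, lowers $t$ by $O(\eta^2s/\mu^2)$
and gives $|x'|=O(\eta s/\mu)$. So every step of the stage lowers $t/s$ by
$O(\eta^2/\mu^2)$. The whole stage lowers $t/s$ by less than $0.01$ and does not
decrease $s$.

If its first step has kind 3, that step gives $|x'|\le s$ and
$q'=(3s/5,t)+O(\mu s)$. The rest of the stage moves $q$ by $O(\mu s)$. So the stage
ends with $1.5\le t/s\le1.8$, and $s$ keeps at least half of its value.

In both cases the stage stays in $\Omega$ and preserves the first condition in
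\eqref{inv}. Therefore the run cannot stop until it has completed at least
$1/(2\varepsilon)-2$ stages of kind 3 that satisfy \eqref{inv}. Between two of them,
$t/s$ falls from at least $1.5$ to at most $1.01$ in steps of size
$O(\eta^2/\mu^2)$. This proves the lemma.
\end{proof}

\begin{thy}\label{lower}
There is an absolute constant $c_1>0$ such that
$N_n(\kappa)\ge(c_1\kappa)^{(n+3)/2}$ for all $n\ge3$ and $\kappa\ge2$. For $n\ge4$
this remains true when only continuously differentiable functions $g$ are admitted.
\end{thy}
\begin{proof}
A nonzero linear function gives a run of one step with condition number $2$. So, by
decreasing $c_1$, we may assume that $\kappa$ exceeds any given absolute constant.
For $n=3$ apply Lemma \ref{three} with $\eta=4/(\mu\kappa)$.

For $n\ge4$ put $\eta=22/(\mu\kappa)$ and $g=\max_Sf_S$. By Lemmas \ref{move} and
\ref{active}, the points $y_0,\dots,y_N$ form a run of \eqref{iter}. The function $g$
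is $11$-Lipschitz. For $z=(0,0,-1)$ we have $g(z)=-\mu\eta$ and $\|y_0-z\|<2$. So the
condition number is at most $\kappa$, and \eqref{length} gives the bound.

To obtain a differentiable example, we continue this run by the implicit function
theorem, in the spirit of the anti-integrable limit of Aubry and Abramovici
\cite{AA}. The Moreau envelope
$g_\delta(y)=\min_{\bar y}\{g(\bar y)+\|y-\bar y\|^2/(2\delta)\}$, $\delta>0$, is
convex, continuously differentiable, $11$-Lipschitz and at most $g$. It satisfies
(see \cite{BC})
\begin{equation}\label{moreau}
\nabla g_\delta(y+\delta w)=w,\qquad g_\delta(y+\delta w)=g(y)+\tfrac\delta2\|w\|^2
\qquad\forall\,w\in\partial g(y).
\end{equation}
Keep $y_0$ and the sequence of stations, and denote the data of the $k$th station
visited by a superscript $k$. Regard $\tau_k\perp u^k$, $0\le k<N$, as unknowns. Put
$w_k=(a^k+\tau_k,p^k)$ and $w_N=0$, and define
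\[
y_{k+1}=y_k-2\,\frac{\ip{w_k,y_k}-b^k}{\|w_k\|^2}\,w_k-\delta w_{k+1}.
\]
We require that $\Pi_{k+1}x_{k+1}=0$ for $0\le k<N$, where $\Pi_k$ is the orthogonal
projection onto $(u^k)^\perp$. For $\delta=0$ our run is a solution. At this solution
the Jacobian with respect to $(\tau_k)$ is block triangular. Its diagonal blocks are
the restrictions to $(u^k)^\perp$ of
\[
-\lambda_k\Pi_{k+1}(I-2\zeta_k\zeta_k^{T}),\qquad\zeta_k=(a^k+\tau_k)/\|w_k\| .
\]
By the proof of Lemma \ref{move}, $a^k+\tau_k$ has norm at least $1$ and is a
positive multiple of $u^k-\varrho u^{k+1}$, with $|\varrho-1|\le0.021$. So $\zeta_k$
is within $0.1$ of $\zeta=(u^k-u^{k+1})/\|u^k-u^{k+1}\|$. The reflection
$I-2\zeta\zeta^T$ maps $(u^k)^\perp$ isometrically onto $(u^{k+1})^\perp$, and it
differs from $I-2\zeta_k\zeta_k^T$ by at most $0.4$ in norm. Hence the blocks are
invertible, and there is a nearby solution for all small $\delta>0$.

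For this solution each $y_k$, $k<N$, lies at its station. The strict inequalities
$\|\tau_k\|<\sigma^k$ and $g(y_k)>0$ persist, as do those of Lemma \ref{active}. So
$w_k\in\partial g(y_k)$ and $g(y_k)=\ip{w_k,y_k}-b^k$. By \eqref{moreau}, the points
$y_k+\delta w_k$ form a run of $N$ steps for $g_\delta$. For small $\delta$ its
condition number is still at most $\kappa$.
\end{proof}

\section{Examples}\label{exs}

The first example shows that \eqref{main} does not extend to $n=2$, where the
exponent is $2$ rather than $5/2$.

\begin{exm}
For small $\eta>0$ let $g(x,t)=\max\{|x|+\eta(t-4),\ |x|/2+\eta t\}$ and $y_0=(0,2)$.
With $z=(0,-1)$, the condition number is at most $6/\eta$. At each step use the
gradient of an active affine piece, and suppose that $1\le t\le2$, so that $g>0$. A
step with the first function has $\lambda\le2|x|$ and does not increase $|x|$. The
second function is active only if $|x|\le8\eta$, and then $\lambda\le48\eta$ and
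$|x'|\le24\eta$. So $|x|\le24\eta$ throughout, and $t$ falls by at most $48\eta^2$
per step. The run has at least $\eta^{-2}/48$ steps.

Conversely, for $m=1$ the hypotheses of Lemma \ref{caps} give $M\le1+2Q$. With this
bound, each type in the proof of Theorem \ref{upper} contributes $O(\kappa^2)$
indices. Hence $c\kappa^2\le N_2(\kappa)\le O(\kappa^2\log^4\kappa)$ for an absolute
constant $c>0$.
\end{exm}

The second example concerns the method of Motzkin and Schoenberg. Suppose that a
polyhedron in $\R^n$, $n\ge3$, contains a ball of radius $r$ whose center is within
$R\ge2r$ of $y_0$. By Theorem \ref{upper}, the method stops within
$(c_2R/r)^{(n+3)/2}$ steps, whatever the number of inequalities. Exponential growth
in $n$ occurs already for $R/r\le6$.

\begin{exm}
Let $e$ be a unit vector. Let $u_0,\dots,u_N$ be unit vectors in $e^\perp$ with
$|\ip{u_j,u_k}|\le1/20$ for $j\ne k$. For large $n$, random sign vectors and
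Hoeffding's inequality provide such a family in $\R^n$ with $N\ge2^{cn}$, where $c>0$
is absolute. Put $y_k=2^{-k}(u_k+e)$ and, for $k<N$,
\[
w_k=u_k-\tfrac12u_{k+1}+\tfrac12e,\qquad
\ell_k(y)=\frac{\ip{w_k,y}-\frac34\,2^{-k}}{\|w_k\|},\qquad g=\sup_k\ell_k .
\]
Then $1.2\le\|w_k\|\le1.25$, and $\{\ell_k=0\}$ is the perpendicular bisector of
$[y_k,y_{k+1}]$. For $j\ne k$,
\[
2^k\ell_j(y_k)\le\frac{0.575}{1.2}<0.6\le\frac{\|w_k\|}2=2^k\ell_k(y_k).
\]
So $g=\ell_k$ near $y_k$, and \eqref{iter} necessarily produces $y_0,\dots,y_N$. Since
$g(-e)\le-0.4$ and $\|y_0+e\|=\sqrt5$, the condition number is at most $6$.

In an infinite-dimensional Hilbert space we may take for $(u_k)$ an infinite
orthonormal sequence. Then $g$ is convex and $1$-Lipschitz and has a Slater point,
but Procedure A never stops.
\end{exm}

\section{Conclusions}

We have shown that the worst-case number of reflections in Procedure A is
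$(\Theta(\kappa))^{(n+3)/2}$ in every dimension $n\ge3$. The procedure therefore has
a uniformly bounded cost, which is polynomial in $\kappa$ for fixed $n$ and
exponential in $n$ for fixed $\kappa\ge6$. For $n\ge4$ no rule for selecting
subgradients improves the order, because the lower bound holds for differentiable
functions. In the plane we have determined the order only up to a logarithmic factor.
We have not determined the best exponent for the narrower class of linear
inequalities with unit normals.

\end{document}
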